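# On the Continuum Limit of Development Routes for the Inner-Product Scheme of RNA Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi, Wu and Zhou proposed to find development routes by ranking the paths of the RNA velocity Markov chain according to their smallest effective current. We ask what the top-ranked route converges to. We treat the Gaussian-inner-product scheme on a flat torus, with smooth data and no coarse-graining, when the number of neighbours grows at least like a positive power of the number of cells. The rescaled capacity converges almost surely to the value of a max-min problem for the field $F=J/q^2$, where $J$ is the reactive current and $q$ is the sampling density. For routes whose sub-paths are also optimal, every subsequential local limit is tangent to $J$ except along light rays of the Lorentzian metrics $\ell^2|dx|^2-(F\cdot dx)^2$. Even with the density-free normalization, the sampling can steer the route along any curve that makes an acute angle with $J$. Examples show that light rays also occur under uniform sampling, and that in dimension three the route can wind around a cycle unboundedly often.

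**AMS subject classifications:** 60J20, 49K35, 53C50, 92B15

**Key words:** RNA velocity, transition path theory, widest path, continuum limit, null geodesic.

## 1 Introduction

RNA velocity [4, 11] attaches to each sequenced cell a vector that predicts how its expression is about to change. Downstream analysis turns these vectors into a Markov chain on the cells. Li, Shi, Wu and Zhou [12] computed the continuum limits of several such chains, and showed that the Gaussian-inner-product scheme approximates a diffusion whose drift contains the velocity.

They also proposed to extract *development routes* from the chain by the discrete transition path theory of [13]. Each edge carries an effective current, the capacity of a route is the smallest current on its edges, and routes of large capacity are declared dominant. They view this as a data-driven counterpart of most probable transition paths, but they take no limit of the routes. This leaves three questions:

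- What is the limit of the largest capacity?
- Which curves do the dominant routes approach?
- Are these curves determined by the limiting diffusion?

A natural guess is that the routes approach streamlines of the reactive current $J$ of that diffusion [7]. We show that the guess fails in general, and we identify what replaces it. Our setting is the Gaussian-inner-product scheme on a flat torus, with smooth data, no coarse-graining, and $n\epsilon^{d/2}\ge n^\theta$ for some $\theta>0$. Here $n$ is the number of cells and $\sqrt\epsilon$ is the kernel width. The velocity need not be a gradient.

The capacity converges to the largest value of $\min F\cdot\gamma'$ over unit-speed curves $\gamma$, subject to a correction at the two ends, where $F=J/q^2$ (Theorem 4.1). The constraint $F\cdot\gamma'\ge\ell$ says that $\gamma$ is causal for a Lorentzian metric. As a result, local limits of routes with optimal sub-paths consist of streamline pieces and light rays (Theorem 4.2). The answer to the third question is no (Proposition 4.1).

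We know of no earlier continuum limit for these routes. Dominant paths were computed on point clouds in [8], and were studied for a fixed chain with continuous states in [6]. The main analytic difficulty is that a capacity depends on single edges, so we need the *increments* of the committors and of the invariant distribution on every edge. Error bounds for the committor itself are given in [18] for reversible dynamics. Convergence of increments is proved in [5] for eigenvectors of symmetric graph Laplacians on closed manifolds. Both works need $n\epsilon^{d/2+2}\gtrsim\log n$. For symmetric weights, large-scale regularity is known on much sparser graphs [1]. Theorem 3.1 gives the current on every edge, for non-reversible chains, up to the boundary, and for any polynomial number of neighbours.

Several tools are borrowed. We lift the chain to the torus by the transport maps of [9]. The boundary layer is that of Siegmund's corrected diffusion approximation [15]. The stability estimate uses the compactness and blow-up methods of [3, 16]. Optimality on every sub-arc is Aronsson's notion of an absolute minimizer [2].

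Section 2 describes the discrete and continuous models. Section 3 finds the limit of the effective current. Section 4 treats capacities and routes and gives the examples. Section 5 concludes, and the stability estimate is proved in the Appendix.

## 2 Models of development routes

### 2.1 Discrete model

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $y-x$ denote the shortest displacement. The cells $x_1,x_2,\dots$ are independent with a smooth density $q>0$. Let $v$ be a smooth vector field, let $g>0$ be smooth with $g(0)=g'(0)=1$, and let $\alpha\in[0,1]$. Put $\Gamma(x,y)=(2\pi\epsilon)^{-d/2}e^{-|y-x|^2/2\epsilon}$. The scheme of [12, Section 4.2.3] on the first $n$ cells is

$$k_{ij}=\Gamma(x_i,x_j)\,g\big((x_j-x_i)\cdot v(x_i)\big),\quad \hat q_i=\frac1n\sum_jk_{ij},\quad K_{ij}=\frac{k_{ij}}{(\hat q_i\hat q_j)^\alpha},\quad T_{ij}=\frac{K_{ij}}{\sum_lK_{il}}.$$

We write $\eta=\sqrt\epsilon$ and assume throughout that

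$$\epsilon\to0,\qquad n\epsilon^{d/2}\ge n^\theta\quad\text{for some }\theta\in(0,1).\tag{2.1}$$

The root set $A$ and the ending set $B$ are disjoint closures of nonempty open sets with smooth boundaries. We assume that every component of $D=\mathbb T^d\setminus(A\cup B)$ touches both of them. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Let $\mu$ be the invariant distribution of $T$. The committors satisfy

$$\sum_jT_{ij}u_j^+=u_i^+,\qquad \sum_j\mu_jT_{ji}u_j^-=\mu_iu_i^-\qquad(x_i\in D),$$

with $(u^+,u^-)=(0,1)$ on $A$ and $(1,0)$ on $B$. The flux of transition paths and the effective current are

$$f_{ij}=\mu_iT_{ij}u_i^-u_j^+,\qquad f_{ij}^+=\max\{f_{ij}-f_{ji},0\}.$$

**Definition 2.1** (Dominant and Representative Routes). The *capacity* of a path is the minimum of $f^+$ over its edges. A *route* is a loop-free path from $A$ to $B$ through cells of $D$. It is *dominant* if its capacity is maximal. A dominant route is *representative* if each of its sub-paths in $D$ has maximal capacity among paths in $D$ with the same end cells.

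The last property is the one enforced by the recursive bottleneck search of [13]. If some route has positive capacity, a representative route exists: take a route that minimizes $\sum(f^+)^{-m}$, with $m$ sufficiently large. We identify a route with the polygon through its cells.

### 2.2 Continuous model

The limiting generator is $\mathcal L=\frac12\Delta+b\cdot\nabla$, where $b=v+(1-\alpha)\nabla\log q$ [12, Theorem 4.3]. Let $p>0$ be its invariant density. The stationary current $J_0=pb-\frac12\nabla p$ is divergence-free. The continuous committors solve

$$\operatorname{div}\big(\tfrac12p\nabla\phi^\pm\pm\phi^\pm J_0\big)=0\quad\text{in }D,\tag{2.2}$$

with the same boundary values as $u^\pm$. We extend them smoothly from $\bar D$ to $\mathbb T^d$ and set

$$J=\phi^-\phi^+J_0+\tfrac12p\,(\phi^-\nabla\phi^+-\phi^+\nabla\phi^-),\qquad F=J/q^2.$$

The field $J$ is the reactive current of [7]. By (2.2), it is divergence-free in $D$.

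**Behaviour at the boundary.** Fix a smooth function $r$ with $|\nabla r|\le1$ that is positive in $D$, negative off $\bar D$, and equal to the signed distance near $\partial D$. By Hopf's lemma, $F=|F|\nabla r\ne0$ on $\partial A$ and $F=-|F|\nabla r\ne0$ on $\partial B$. Hence, for each $\ell>0$, there are two-sided collars of $\partial A$ and $\partial B$ in which

$$F\cdot\xi\ge\ell|\xi|\ \Longrightarrow\ \nabla r\cdot\xi\ge c|\xi|\ \text{ near }\partial A,\qquad \nabla r\cdot\xi\le-c|\xi|\ \text{ near }\partial B.\tag{2.3}$$

The *width* of a Lipschitz curve $\gamma$, parametrized by arclength, is

$$w(\gamma)=\operatorname{ess\,inf}\ F(\gamma)\cdot\gamma'.$$

Some curve from $\partial A$ to $\partial B$ has positive width. Indeed, the flow of $J$ preserves volume, so some streamline issuing from $\partial A$ leaves $D$ in finite time, and it can leave only through $\partial B$.

**The boundary layer.** Let $Z_k$ be the random walk on $\mathbb R$ with standard Gaussian steps, and let $\tau$ be its first time in $(-\infty,0]$. Define

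$$V(t)=t-\mathbb E_tZ_\tau\quad(t>0),\qquad V(t)=0\quad(t\le0),\qquad R(t)=V(t)-t.$$

For $t>0$ we have $V(t)=\mathbb E_tV(Z_1)$ and $R(t)=\mathbb E_tR(Z_1)$. By Wald's identity, $V$ is a multiple of the renewal function of the descending ladder heights. It is therefore nondecreasing, and by harmonicity strictly increasing on $(0,\infty)$.

The ladder heights have a density and exponential moments. For such laws the renewal function is affine up to an exponentially small error [17]. Differentiating $R(t)=\mathbb E_tR(Z_1)$ as well, we obtain a constant $\kappa$ such that

$$|R(t)-\kappa|+|R'(t)|\le Ce^{-ct}\qquad(t\ne0).\tag{2.4}$$

Note that $R$ jumps at $0$. Finally, put

$$\lambda_K=\sup_{\substack{t_0\le0<t_1<\dots<t_m\\ t_m>K}}\ \min_k\ e^{(1-(t_{k+1}-t_k)^2)/2}\big(V(t_{k+1})-V(t_k)\big),\qquad \lambda=\lim_{K\to\infty}\lambda_K.$$

The numbers $\lambda_K$ are nonincreasing, and the choice $t_k=k$ shows that $\lambda>0$. Nearly optimal sequences have bounded steps. Applying (2.4) and $se^{(1-s^2)/2}\le1$ to the last step gives $\lambda\le1$.

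## 3 Continuum limit of the effective current

### 3.1 From matrices to kernels

We use [9, Theorem 1.1] on the unit cube. Almost surely, for all large $n$, there is a measurable map $x\mapsto\bar x$ from $\mathbb T^d$ to the cells such that each cell has a preimage of $q$-mass $1/n$, and $|\bar x-x|\le C(\log n)^{3/4}n^{-1/d}$. By (2.1), for large $n$,

$$|\bar x-x|\le\eta^{1+\theta}.\tag{3.1}$$

This is the only use of randomness. Everything below holds on this almost sure event.

A vector $(u_i)$ lifts to the function $u(x)=u_i$, and a matrix $(m_{ij})$ lifts to the kernel $n^2q(x)q(y)m_{ij}$, where $\bar x=x_i$ and $\bar y=x_j$. The integral of this kernel against $u(y)\,dy$ is $nq(x)\sum_jm_{ij}u_j$. Put

$$z=\frac{y-x}\eta,\qquad \zeta(x)=\frac{r(\bar x)}\eta,\qquad D_n=\{\zeta>0\}.$$

We write $O^*(t)$ for a kernel bounded by $Ct\eta^{-d}e^{-c|z|^2}$. We write $\operatorname{Div}O^*(t)$ for a function $\int Y(x,y)\,dy$ in which $Y=O^*(t)$ is *antisymmetric*. Pairs with $|y-x|>1/4$ are exponentially damped and are absorbed in these error terms.

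Let $X=\pm J_0$ and $0<\sigma\le1$. A kernel $Q$ is *$\sigma$-regular with current $X$* if its symmetric and antisymmetric parts satisfy

$$S=p(x)\Gamma+O^*(\eta^\sigma),\qquad N=\eta\,(X(x)\cdot z)\,\Gamma+O^*(\eta^{1+\sigma}).$$

Its transpose is then $\sigma$-regular with current $-X$. We associate with $Q$ the operator

$$\begin{aligned}\mathcal Au(x)&=\int\big[Q(x,y)u(y)-Q(y,x)u(x)\big]dy\\&=\int\big[S\,(u(y)-u(x))+N\,(u(y)+u(x))\big]dy.\end{aligned}$$

For a smooth field $H$, the kernel $E_H=\frac12(H(x)+H(y))\cdot(y-x)\,\Gamma$ is antisymmetric, and $\int E_H\,dy=\frac\epsilon2\operatorname{div}H+O(\eta^3)$. If $\phi$ is smooth, the integrand of $\mathcal A\phi$ is antisymmetric and equals $E_{p\nabla\phi+2\phi X}+O^*(\eta^{1+\sigma})$. Therefore

$$\mathcal A\phi=\epsilon\operatorname{div}\big(\tfrac12p\nabla\phi+\phi X\big)+O(\eta^3)+\operatorname{Div}O^*(\eta^{1+\sigma}).\tag{3.2}$$

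The last term can be much larger than $\epsilon$. The following lemma, proved in the Appendix, exploits its antisymmetry.

**Lemma 3.1** (Stability). *Let $Q$ be $\sigma$-regular, and put $\beta=1-\sigma/2$. Let $u=u_n$ be bounded measurable functions satisfying one of the following:*

*(a) $u=0$ off $D_n$, and $\mathcal Au=\operatorname{Div}O^*(\eta)+O(\epsilon+\eta e^{-c\zeta})$ on $D_n$;*

*(b) $\int u=0$, and $\mathcal Au=\operatorname{Div}O^*(\eta)+O(\epsilon)$ on $\mathbb T^d$.*

*Then $|u|\le C$ and $|u(y)-u(x)|\le C(|y-x|+\eta)^\beta$.*

### 3.2 Stationary flux and committors

**Lemma 3.2.** *The lift $Q$ of $(\mu_iT_{ij})$ is $\theta/2$-regular with current $J_0$.*

*Proof.* By (3.1), $\Gamma(\bar x,\bar y)=\Gamma(x,y)+O^*(\eta^\theta)$, and hence $\hat q_i=q(x_i)+O(\eta^\theta)$. Put $\rho=pq^{2\alpha-2}$, and let $Q^0$ be the lift of $n^{-2}\rho(x_i)K_{ij}$. It is the product of a symmetric kernel $q^{2-2\alpha}\Gamma+O^*(\eta^\theta)$ and the factor $\rho(\bar x)\,g((\bar y-\bar x)\cdot v(\bar x))$. The antisymmetric part of this factor is

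$$\eta z\cdot\big(\rho v-\tfrac12\nabla\rho\big)+O\big(\eta^{1+\theta}(1+|z|^2)\big).$$

Since $q^{2-2\alpha}(\rho v-\frac12\nabla\rho)=J_0$, the kernel $Q^0$ is $\theta$-regular with current $J_0$.

We have $Q(x,y)=h(x)Q^0(x,y)$ for some positive function $h$. Invariance of $\mu$ says that $\mathcal Ah=0$, where $\mathcal A$ belongs to the transpose of $Q^0$. By (3.2) with $\phi=1$, Lemma 3.1(b) applies to $\eta^{-\theta}(h/\int h-1)$. Since $\iint Q=1$ and $\iint Q^0=1+O(\eta^\theta)$, we get

$$h=1+O(\eta^\theta),\qquad |h(y)-h(x)|\le C\eta^{1+\theta/2}(1+|z|).$$

The antisymmetric part of $Q$ is $\frac12(h(x)+h(y))N^0+\frac12(h(x)-h(y))S^0$, and its symmetric part is $S^0+O^*(\eta^\theta)$. The claim follows. $\square$

For a function $u$, write $\delta u=u(y)-u(x)$. Write also $\delta R=R(\zeta(y))-R(\zeta(x))$.

**Lemma 3.3.** *Let $(u,\phi)=(u^\pm,\phi^\pm)$ and $a=\nabla r\cdot\nabla\phi$. If $x$ or $y$ lies in $D_n$, then $u(x)=\phi(x)+O(\eta^{\theta/4}(1+|z|))$ and*

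$$\delta u=\eta\big[\nabla\phi(x)\cdot z+a(x)\,\delta R\big]+O\big(\eta^{1+\theta/4}(1+|z|^2)\big).$$

*Proof.* Put $\sigma=\theta/2$. Since $\mu$ is invariant, the committor equation reads $\mathcal Au=0$ on $D_n$. The kernel is $Q$ for $u^+$ and its transpose for $u^-$. Let

$$\tilde\Phi=\phi+\eta aR(\zeta),$$

and let $\Phi$ equal $\tilde\Phi$ on $D_n$ and $u$ elsewhere. With $R_0=R-\kappa$, we split

$$\Phi=(\phi+\eta\kappa a)+\eta aR_0(\zeta)+(\Phi-\tilde\Phi)$$

and apply $\mathcal A$ to each term at a point $x\in D_n$.

For the first term, (2.2), (3.1) and (3.2) give $O(\eta^3)+\operatorname{Div}O^*(\eta^{1+\sigma})$.

For the second term, (2.4) and $|\delta\zeta|\le|z|+1$ give

$$\eta\,p(x)a(x)\int\Gamma\,\delta R\,dy+O(\eta^{1+\sigma}e^{-c\zeta}).$$

Away from $\partial D$ the integral is absorbed in the error, because $\zeta\ge c/\eta$ there. Near $\partial D$ we have $|\nabla r|=1$ and

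$$\zeta(y)=t+O\big(\eta^\sigma(1+|z|^2)\big),\qquad t=\zeta(x)+\nabla r(x)\cdot z.$$

The jump of $R$ separates $\zeta(y)$ from $t$ only if $|t|\le C\eta^\sigma(1+|z|^2)$ and $|z|\ge\zeta(x)-1$. This set has Gaussian measure $O(\eta^\sigma e^{-c\zeta})$. By (2.4), replacing $\zeta(y)$ by $t$ therefore changes the integral by $O(\eta^\sigma e^{-c\zeta})$. After the replacement the Gaussian integral vanishes, since $R$ is harmonic at $\zeta(x)>0$.

For the third term, $\tilde\Phi(y)=\phi(y)-a(y)r(\bar y)$ off $D_n$. Taylor expansion along the normal gives $\Phi-\tilde\Phi=O(r^2+\eta^{1+\theta})$ there. Such points $y$ satisfy $|z|\ge\zeta(x)-1$ and $|r(y)|\le\eta(|z|+1)$. So this term also contributes $O(\eta^{1+\sigma}e^{-c\zeta})$.

Lemma 3.1(a) now applies to $\eta^{-\sigma}(u-\Phi)$. It gives $u-\Phi=O(\eta^\sigma)$ and $\delta(u-\Phi)=O(\eta^{1+\sigma/2}(1+|z|))$. Expanding $\tilde\Phi$, and using the above bound on $\Phi-\tilde\Phi$, finishes the proof. $\square$

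### 3.3 The current on a single edge

Put $z_{ij}=(x_j-x_i)/\eta$, and call $\zeta_i=r(x_i)/\eta$ the *depth* of the cell $x_i$. We rescale the current by

$$W_{ij}=\varkappa_n(f_{ij}-f_{ji}),\qquad \varkappa_n=\frac{\sqrt e\,n^2(2\pi\epsilon)^{d/2}}{2\sqrt\epsilon}.$$

**Theorem 3.1** (Continuum Limit of the Effective Current). *Under the assumptions of Section 2.1, almost surely and uniformly over pairs with at least one cell in $D$,*

$$W_{ij}=e^{(1-|z_{ij}|^2)/2}\Big[F(x_i)\cdot z_{ij}+(F\cdot\nabla r)(x_i)\big(R(\zeta_j)-R(\zeta_i)\big)\Big]+O\big(\eta^{\theta/4}e^{-c|z_{ij}|^2}\big).$$

*For all other pairs, $W_{ij}=O(e^{-c/\epsilon})$.*

*Proof.* The lift of $f_{ij}-f_{ji}$ is

$$S\big[u^-(x)\,\delta u^+-u^+(x)\,\delta u^-\big]+N\big[u^-(x)u^+(y)+u^-(y)u^+(x)\big].$$

By Lemmas 3.2 and 3.3, this equals

$$2\eta\Gamma\big[J\cdot z+(J-\phi^-\phi^+J_0)\cdot\nabla r\ \delta R\big]+O^*(\eta^{1+\theta/4}).$$

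We have $\phi^-\phi^+=O(|r|)$. Moreover $|r(x)\,\delta R|\le C\eta(1+|z|)^2$, as (2.4) shows separately for $\zeta(x)\le2|z|+2$ and for $\zeta(x)>2|z|+2$. So the term with $J_0\cdot\nabla r$ may be dropped. Divide by $n^2q(x)q(y)$ and use (3.1).

If neither cell lies in $D$, the flux vanishes unless the pair joins $A$ to $B$, and then $|z_{ij}|\ge c/\eta$. $\square$

**Corollary 3.1.** *Almost surely, uniformly over cells in a compact subset of $D$,*

$$\frac{n\hat q_i}{\epsilon}\sum_jf_{ij}^+(x_j-x_i)-J(x_i)\to0.$$

*Proof.* Write the sum as an integral by (3.1), and use $\mathbb E[(F\cdot\xi)_+\xi]=F/2$ for a standard Gaussian vector $\xi$. $\square$

**Remark 3.1.** The effective currents thus determine $J$ consistently. The departures from streamlines found below are caused by the max-min rule.

## 4 Continuum limit of development routes

### 4.1 Limit of the capacity

Theorem 3.1 has three consequences for an edge with $W_{ij}\ge\ell>0$. First, $|z_{ij}|$ is bounded in terms of $\ell$. Second, if both cells have depth at least a large number $K$, then (2.4) and $se^{(1-s^2)/2}\le1$ give

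$$w([x_i,x_j])\ge\ell-Ce^{-cK}-o(1).\tag{4.1}$$

Third, if the depths are bounded, then

$$W_{ij}=\pm|F(x_i)|\,e^{(1-|z_{ij}|^2)/2}\big(V(\zeta_j)-V(\zeta_i)\big)+o(1),\tag{4.2}$$

with the sign $+$ near $\partial A$ and $-$ near $\partial B$.

**Lemma 4.1.** *Fix $\ell>0$ and a large $K$. For large $n$, a route with $W\ge\ell$ on every edge has a bounded number of initial and final steps, and all cells between them have depth greater than $K$. At both ends of the route, $\lambda_K|F|\ge\ell-o(1)$.*

*Proof.* By (4.2), every step near $\partial A$ that starts or ends at depth at most $K$ raises $V$ by at least a positive constant. So the route passes depth $K$ after a bounded number of steps and never returns. Its depths up to that moment form a sequence admissible in the definition of $\lambda_K$. Since $|z_{ij}|\ge|\zeta_j-\zeta_i|$, formula (4.2) gives $\ell\le\lambda_K|F|+o(1)$. For the other end, read the route backwards. $\square$

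**Lemma 4.2.** *Let $\gamma$ be a curve in $\bar D$ of finite positive length with $w(\gamma)>\ell>0$. There is a $K$ with the following property. If cells $y_n,y_n'$ of depth at least $K$ converge to the two ends of $\gamma$, then for large $n$ they are joined by a path in $D$ with $W\ge\ell$ on every edge.*

*Proof.* Lift $\gamma$ to $\mathbb R^d$, mollify its derivative at a small fixed scale, and add an affine function to move the ends to $y_n,y_n'$. The constraints $F\cdot\xi\ge w(\gamma)$ and $|\xi|\le1$ are convex in $\xi$. We therefore obtain curves $\gamma_n$ close to $\gamma$, bounded in $C^2$, with speed bounded below and width at least some $\ell'>\ell$. By (2.3), $r\ge K\eta$ along $\gamma_n$.

Cut $\gamma_n$ into arcs of equal length $\eta(1+o(1))$, and replace each interior division point $x$ by $\bar x$. By (3.1), the steps satisfy $|z|=1+o(1)$ and $F\cdot z\ge\ell'-o(1)$. Theorem 3.1 gives $W\ge\ell'-Ce^{-cK}-o(1)$ on each step. Take $K$ large and erase loops. $\square$

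For curves $\gamma:[0,L]\to\bar D$ from $\partial A$ to $\partial B$, define

$$\mathcal C=\sup_\gamma\ \min\big\{w(\gamma),\ \lambda|F(\gamma(0))|,\ \lambda|F(\gamma(L))|\big\}.\tag{4.3}$$

By Section 2.2, $\mathcal C>0$. Let $\mathcal C_n$ be $\varkappa_n$ times the capacity of a dominant route.

**Theorem 4.1** (Continuum Limit of the Capacity). *Under the assumptions of Section 2.1, the following hold almost surely.*

*(i) $\mathcal C_n\to\mathcal C$.*

*(ii) Any sequence of dominant routes with $n\to\infty$ and bounded lengths has a subsequence converging uniformly to a maximizer of (4.3).*

*(iii) If $v$ is a gradient, the lengths of the dominant routes are bounded.*

*Proof.* **Upper bound.** Suppose that $\mathcal C_n\ge\ell>0$ along a subsequence. Take the middle part of a dominant route given by Lemma 4.1, and join it to $\partial A$ and $\partial B$ by normal segments of length $O(\eta)$. On these segments $F\cdot\gamma'=|F|-o(1)\ge\ell/\lambda_K-o(1)$. Together with (4.1) and $\lambda\le\min\{1,\lambda_K\}$, this gives

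$$\mathcal C\ge\ell\lambda/\lambda_K-Ce^{-cK}.$$

Letting $K\to\infty$ yields $\mathcal C\ge\ell$.

**Lower bound.** Let the minimum in (4.3) exceed $\ell>0$ for some $\gamma$, and take $K$ from Lemma 4.2. Choose a nearly optimal sequence $(t_k)$ for $\lambda_K\ge\lambda$. By continuity we may take $t_0<0$. Consider the cells assigned to the points $\gamma(0)+\eta t_k\nabla r(\gamma(0))$. By (3.1) and (4.2), for large $n$ they form a path from $A$ to depth greater than $K$ with $W\ge\ell$. Build a path into $B$ in the same way, join the two by Lemma 4.2, and erase loops. Hence $\mathcal C_n\ge\ell$ for large $n$, which proves (i).

**Compactness.** Parametrize the routes by arclength and apply the Arzelà–Ascoli theorem. The derivatives converge weakly, so (4.1) and Lemma 4.1, with $K\to\infty$, give

$$F(\gamma)\cdot\gamma'\ge\mathcal C,\qquad|\gamma'|\le1\quad\text{a.e.}\tag{4.4}$$

They also give $\lambda|F|\ge\mathcal C$ at both ends. This proves (ii).

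If $v$ is a gradient, then $J_0=0$, $\phi^-=1-\phi^+$ and $J=\frac12p\nabla\phi^+$. By (4.1), $\phi^+$ increases at a rate bounded below along the middle part of the route. This proves (iii). $\square$

### 4.2 Shape of the limiting routes

On the open set $\{x\in D:|F|>\ell\}$, the quadratic form

$$G_\ell=\ell^2|dx|^2-(F\cdot dx)^2$$

is a Lorentzian metric, time-oriented by $F$. Its future causal vectors are those with $F\cdot\xi\ge\ell|\xi|$. A *light ray of level $\ell$* is a future-directed null geodesic of $G_\ell$, up to parametrization.

We use the following fact; see [10, Proposition 4.5.10], and [14] for Lipschitz curves. In a smooth spacetime, if a Lipschitz future-directed causal curve is not a null geodesic up to parametrization, then its ends are joined by a piecewise smooth future-directed timelike curve.

Since the lengths of routes may diverge, we take limits locally. Parametrize representative routes $\omega_n$ by arclength, with the origin placed anywhere on the route. A subsequence converges locally uniformly on a possibly unbounded interval. The limit satisfies (4.4), by the same argument as before, so by (2.3) it lies in $D$ at interior times. We restrict it to the open interval, reparametrize it by arclength, and call it a *limit route*.

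**Theorem 4.2** (Streamlines and Light Rays). *Under the assumptions of Section 2.1, almost surely every limit route $\gamma$ has the following properties.*

*(i) Each compact sub-arc has maximal width among curves in $D$ with the same ends.*

*(ii) The curve is $C^1$. There is an open set $\Omega$ of parameters such that $\gamma$ is a light ray of constant level on each component of $\Omega$, and $\gamma'=J/|J|$ off $\Omega$.*

*(iii) If $F\cdot\gamma'$ has a local minimum at $t_0$, then either $\gamma(t_0)$ is a critical point of $|F|$, or $F\cdot\gamma'$ is constant on a one-sided neighbourhood of $t_0$.*

*Proof.* (i) Suppose that a competitor has width greater than $\ell$, while the sub-arc has width less than $\ell$. Choose sub-paths of $\omega_n$ converging to the sub-arc. By Lemma 4.2, their end cells can be joined with $W\ge\ell$. The routes are representative, so the sub-paths themselves have $W\ge\ell$. Passing to the limit in (4.1) shows that the sub-arc has width at least $\ell$, a contradiction.

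(ii) Let $\Omega$ consist of the interior points of compact intervals $I$ on which

$$\ell:=w(\gamma|_I)<\min_I|F(\gamma)|.$$

On such an interval, $\gamma$ is causal for $G_\ell$. A piecewise smooth timelike curve with the same ends would have width greater than $\ell$, which (i) forbids. So $\gamma|_I$ is a light ray. In particular it is smooth and $F\cdot\gamma'=\ell$ on $I$. The level is thus locally constant on $\Omega$.

If $t\notin\Omega$, then $w(\gamma|_I)\ge\min_I|F(\gamma)|$ for every small interval $I$ around $t$. Since $|\gamma'|=1$, the essential limit of $\gamma'$ at $t$ is $F/|F|=J/|J|$. Hence $\gamma'$ has an essential limit at every point, and $\gamma$ is $C^1$.

(iii) We may assume that $t_0\notin\Omega$. Suppose that $\nu=\nabla|F|(\gamma(t_0))\ne0$. Since $\gamma'(t_0)=F/|F|$, we have $\gamma'\cdot(DF\,\nu)\ge c>0$ near $t_0$.

Let $\ell$ be the minimum value. If $F\cdot\gamma'$ is constant on neither side, there are nearby times $t_1<t_0<t_2$ at which $F\cdot\gamma'>\ell$. Choose a smooth function $\chi$ on $[t_1,t_2]$ that vanishes at the ends. Let it equal $1$ outside two end intervals on which $F\cdot\gamma'-\ell$ is bounded below by a positive constant. For small $s>0$, the curve $\gamma+s\chi\nu$ has width greater than $\ell$. This contradicts (i). $\square$

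**Remark 4.1.** In the chain, a bottleneck is a single edge. By (iii), an interior bottleneck of a limit route is either a critical point of $|F|$ or part of an arc of bottleneck points.

### 4.3 Implications for route finding

For $\alpha=1$, the generator $\mathcal L$ and the current $J$ do not depend on the sampling density. The dominant route still does.

**Proposition 4.1** (Sampling Steers the Route). *Let $\alpha=1$. Let $\gamma$ be a $C^1$ curve in $\bar D$ from $\partial A$ to $\partial B$ with $J\cdot\gamma'>0$ everywhere, and let $U$ be a neighbourhood of it. There is a smooth density $q>0$ for which, almost surely, all dominant routes lie in $U$ for large $n$.*

*Proof.* Take a neighbourhood $U'$ of $\gamma$ whose closure lies in the interior of $U$. Let $q$ be proportional to a function that equals $t$ on $\gamma$ and $1$ off $U'$. Up to a common factor, $\mathcal C\ge ct^{-2}$, while $|F|\le C$ off $U'$, with $c,C$ independent of $t$. Theorem 3.1 gives $W_{ij}\le C_0|F(x_i)|+o(1)$ for an absolute constant $C_0$. For small $t$, every edge of a dominant route therefore starts in $U'$, and it has length $O(\eta)$. $\square$

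**Remark 4.2.** Sampling from the invariant density does not remove this effect. Take $v=0$ and $\alpha=1/2$, so that $p=q$. Let $q$, $A$ and $B$ depend on one coordinate only. Then $J$ is constant in each component of $D$, and $|F|$ is proportional to $p^{-2}$ there. The field is weakest at the most populated cross-section, not at the transition state.

Replacing $f_{ij}^+$ by $\hat q_i\hat q_jf_{ij}^+$ turns $F$ into $J$ in Theorem 3.1, and hence in Theorems 4.1 and 4.2. This correction still does not produce streamlines. In the next two examples $x$ is the first coordinate, and

$$A=\{|x|\le1/8\},\qquad B=\{|x-1/2|\le1/8\}.$$

**Proposition 4.2** (Light Rays under Uniform Sampling). *Let $d=2$ and $q\equiv1$. For every $\Lambda>1$ there is a gradient velocity for which $\mathcal C$ is at least $\Lambda$ times the width of every streamline from $\partial A$ to $\partial B$. Almost surely, every limit route then contains a light ray.*

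*Proof.* Let $\psi$ be smooth, even and 1-periodic, with $0\le\psi\le M=\psi(1/4)$, and supported in the strips $|y\mp1/4|\le M^{-2}$. Let $a(x)$ increase smoothly from the value $0$ near $x=1/8$ to the value $1$ near $x=3/8$. On $1/8\le x\le3/8$, put

$$\Psi=y+\int_0^y\psi+\frac{a(x)}{4\pi}\sin2\pi y,\qquad H=(\Psi_y,-\Psi_x).$$

Then $\operatorname{div}H=0$ and $H_1\ge1/2$.

The curves orthogonal to $H$ solve $dx/dy=-H_2/H_1$. The right side is odd and periodic in $y$, so these curves are closed. Let $\phi$ be constant on each of them, with $\phi(x,0)=4x-1/2$. Then $H=p_0\nabla\phi$ with $p_0=H_1/\phi_x>0$. Near the two ends, $p_0$ does not depend on $x$. So it extends to a smooth positive function on $\mathbb T^2$ that is even in $x$. For $v=\frac12\nabla\log p_0$, the field $F$ is a constant multiple of $H$ in this component of $D$, and its mirror image in the other. We drop the constant.

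The segment $y=1/4$ shows that $\mathcal C\ge\lambda M$. Streamlines are level curves of $\Psi$, and in each strip $\Psi=\text{const}\pm a(x)/4\pi+O(1/M)$. For large $M$, no streamline stays in a strip all the way from $\partial A$ to $\partial B$. Outside the strips $|H|\le C$, independently of $M$. So every streamline has width at most $C$, and we take $M$ large.

By Theorem 4.1, a limit route runs from $\partial A$ to $\partial B$ and has width at least $\mathcal C$. It is therefore not a streamline, and $\Omega\ne\emptyset$ in Theorem 4.2. $\square$

In the last example the velocity is a steady rotation, which one may think of as a cell cycle.

**Proposition 4.3** (Unbounded Winding). *Let $d=3$, $\alpha=1$ and $v=e_3$. Every streamline from $\partial A$ to $\partial B$ makes $1/48$ of a turn around the third circle. Yet there is a smooth density $q>0$ for which, almost surely, the number of turns made by the dominant routes tends to infinity.*

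*Proof.* Here $p=1$. On $1/8\le x\le3/8$ we have $\phi^+=1-\phi^-=4x-1/2$, so

$$J=(2,0,\varrho),\qquad\varrho=\phi^+(1-\phi^+).$$

A streamline makes $\int\varrho/2\,dx=1/48$ of a turn. The other component of $D$ is symmetric.

In the $(x,y)$-plane, choose a smooth embedded arc $\Sigma$ crossing the strip from $x=1/8$ to $x=3/8$. Let it begin and end with short segments in the direction $e_1$, and let it contain an interior segment in the direction $-e_1$. Let $U$ be a thin tube around $\Sigma$, and let $U_0\subset U$ be the rectangle around that interior segment. Using cutoff functions, choose a smooth $m(x,y)>0$ such that

- $m|J|<1/2$ off $U$, and $m\varrho\le1$ on $U_0$;
- $2\lambda m\ge1$ on the two end segments, and $m\varrho\ge1$ on the rest of $\Sigma$.

Take $q$ proportional to $m^{-1/2}$. Dropping a constant, $F=mJ$.

Follow the two end segments horizontally, and follow the rest of $\Sigma$ along a helix whose tangent is close to $e_3$. This shows that $\mathcal C\ge1$. On the other hand, a curve from $\partial A$ to $\partial B$ of width at least $1$ would stay over $U$, so it would cross $U_0$ against $e_1$. On a set of positive measure it would then have $\gamma_1'<0$ and $F\cdot\gamma'<m\varrho\le1$, which is impossible. Hence (4.3) has no maximizer. By Theorem 4.1(ii), the lengths $L_n$ of the dominant routes tend to infinity.

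By (4.1), the middle part of a dominant route $\omega$ lies in this component of $D$ and satisfies $2\omega_1'+\varrho\,\omega_3'\ge c$. By (2.3), it crosses each collar once and has bounded length there. Divide by $\varrho\le1/4$ and integrate between the collars. The integral of $\omega_1'/\varrho$ depends only on the end values of $x$, so $\int\omega_3'\ge4cL_n-C\to\infty$. $\square$

## 5 Conclusion

For the Gaussian-inner-product scheme on a torus, the max-min rule for development routes has a continuum limit, which is a causality problem for the field $J/q^2$. Local limits of representative routes follow the reactive current or light rays. They can depend on the sampling even when the limiting diffusion does not. If the streamlines of the reactive current are wanted, the local average in Corollary 3.1 estimates that current consistently.

The limit routes are subsequential, and we do not claim uniqueness. We have not found a closed form for $\lambda$. The cosine and correlation schemes, kNN kernels, coarse-grained chains, and graphs with only logarithmically many neighbours are not covered.

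## Appendix: The stability estimate

*Proof of Lemma 3.1.* In case (b), read $D_n=D=\mathbb T^d$ and $\zeta=\infty$. Let

$$M=\sup_{x,y}\frac{|u(y)-u(x)|}{(|y-x|+\eta)^\beta}.$$

In both cases $|u|\le CM$. Suppose that $M\to\infty$ along a subsequence, and replace $u$ by $u/M$. We pass to further subsequences freely.

Let $\mathcal A_0$ be the operator of the kernel $S_0+E_X$, where $S_0=\frac12(p(x)+p(y))\Gamma$. Then $\mathcal Au-\mathcal A_0u=\operatorname{Div}O^*(\eta^{\sigma+\beta})$, and $\sigma+\beta>1$. Hence, for some $\delta_n\to0$,

$$\mathcal A_0u=\operatorname{Div}O^*(\delta_n\eta)+O\big(\delta_n\epsilon+\delta_n\eta e^{-c\zeta}\big)\quad\text{on }D_n.\tag{A.1}$$

Choose $y_n\in D_n$ and $y_n'$ with

$$|u(y_n')-u(y_n)|\ge s^\beta/2,\qquad s=|y_n'-y_n|+\eta.$$

We regard all functions as periodic functions on $\mathbb R^d$.

**Case 1: $s/\eta$ is bounded.** Put $U_n(\xi)=\eta^{-\beta}(u(y_n+\eta\xi)-u_0)$. Here $u_0=u(y_n)$ if $\zeta(y_n)\to\infty$, and $u_0=0$ if $\zeta(y_n)$ is bounded. Then $|U_n(\xi)|\le C(1+|\xi|)^\beta$, and $U_n$ oscillates by at least $1/2$ on a fixed ball.

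Let $\mathcal G$ be convolution with the standard Gaussian. Apart from $p(x)\int\Gamma\,\delta u\,dy$, every term in (A.1) is $O(\eta)$. So $U_n=\mathcal GU_n+o(1)$ uniformly on the rescaled set $D_n$. The functions $\mathcal GU_n$ are uniformly Lipschitz, and we may assume that they converge locally uniformly to some $U$.

If $\zeta(y_n)\to\infty$, then $U_n\to U$ locally uniformly and $U=\mathcal G^kU$ for all $k$. Since $|U(\xi)-U(\xi')|\le(|\xi-\xi'|+1)^\beta$, we get $|\nabla U|\le Ck^{(\beta-1)/2}$. So $U$ is constant, which contradicts the oscillation bound.

If $\zeta(y_n)$ is bounded, the rescaled sets $D_n$ converge to a half-space $\mathbb H$, and $U=\mathcal G(\mathbf 1_{\mathbb H}U)$. Let $t$ be the distance to $\partial\mathbb H$. For every $\varepsilon'>0$,

$$|U|\le C(1+t)^\beta\le\varepsilon'V(t)+C_{\varepsilon'}\quad\text{on }\mathbb H.$$

Both $U$ and $V(t)$ are harmonic for the Gaussian walk killed outside $\mathbb H$. Therefore $|U|\le\varepsilon'V(t)+C_{\varepsilon'}\mathbb P_t(\tau>k)$ for all $k$. Letting $k\to\infty$ and then $\varepsilon'\to0$ gives $U=0$ on $\mathbb H$, and hence everywhere. Thus $U_n\to0$ locally uniformly, again a contradiction.

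**Case 2: $s/\eta\to\infty$.** Put $U_n(\xi)=s^{-\beta}(u(y_n+s\xi)-u(y_n))$. Then

$$|U_n(\xi)-U_n(\xi')|\le(|\xi-\xi'|+\eta/s)^\beta.$$

So $U_n$ converges locally uniformly to a nonconstant function $U$ that is globally $\beta$-Hölder. The rescaled sets $D_n$ converge to an open set $D_\infty$, and $U$ is constant off $D_\infty$.

Take $\chi\in C_c^\infty(D_\infty)$ with small support, and put $\chi_n(x)=\chi((x-y_n)/s)$. Since $\operatorname{div}X=0$, we have $\mathcal A_01=O(\eta^3)$. So (A.1) also holds for $u-u(y_n)$, with a possibly larger $\delta_n\to0$. Multiply it by $\chi_n$, integrate, and divide by $\epsilon s^{d-2+\beta}$.

For an antisymmetric kernel $Y=O^*(\delta_n\eta)$,

$$\iint\chi_n(x)Y(x,y)=-\frac12\iint\delta\chi_n\,Y=O(\delta_n\epsilon s^{d-1}).$$

On the support of $\chi_n$ we have $\zeta\ge cs/\eta$. The right side of (A.1) therefore contributes

$$O\Big(\delta_ns^{1-\beta}\Big[1+s+\frac s\eta e^{-cs/\eta}\Big]\Big)=o(1).$$

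On the left side, the adjoint operator is

$$\mathcal A_0^*\chi_n=\int(S_0-E_X)\,\delta\chi_n\,dy=\epsilon\Big[\tfrac12\operatorname{div}(p\nabla\chi_n)-X\cdot\nabla\chi_n\Big]+O(\eta^3/s^3),$$

and the remainder has Gaussian decay away from the support of $\chi_n$. With $p$ and $X$ evaluated at $y_n+s\xi$, we conclude that

$$\int U_n\Big[\tfrac12\operatorname{div}_\xi(p\nabla\chi)-sX\cdot\nabla\chi\Big]d\xi\to0.$$

If $s\to0$, then $D_\infty$ is $\mathbb R^d$ or a half-space, and $U$ is harmonic there. It grows sublinearly, so it is constant by Liouville's theorem, after an odd reflection in the half-space case.

If $s$ has a positive limit, we undo the scaling. This gives a continuous function on $\mathbb T^d$ that is constant off $D$ and solves $\frac12\operatorname{div}(p\nabla U)+X\cdot\nabla U=0$ in $D$ in the sense of distributions. By elliptic regularity and the maximum principle, it is constant.

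Both alternatives contradict the choice of $y_n,y_n'$. Hence $M$ is bounded. $\square$
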